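\documentclass[10pt,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\Jsys}{J_{sys}}

\begin{document}
\title{Coalitions in Single-Commodity Routing Games:\\
Logarithmic Stability without Threats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
We ask how stable a routing agreement can be when nobody punishes a coalition
that breaks it. The setting is atomic splittable routing with additive costs
and convex, nondecreasing link delays.

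If the users share a source and a destination, then in every network some flow
profile allows no coalition to lower its cost by more than a factor of
$1+\frac14\ln\rho$. Here $\rho$ is the ratio of the total demand to the smallest
demand, so $\rho=N$ for $N$ equal users. The factor is also at most the number
of users, at most the number of links, and at most $1+\frac14\ln(1+d)$ for
polynomial delays of degree $d$ with nonnegative coefficients. The system cost
can be kept within a factor $1+\epsilon$ of the optimum if the stability factor
is multiplied by $1+1/\epsilon$. On parallel links we show that the bounds in
$\rho$ and $d$ are tight up to a constant factor, and that the bound in the
number of links cannot be improved at all.

Common endpoints are essential. For every $K$ we give a game of six users with
different endpoints in which every profile is blocked by a coalition that
guarantees each of its members an improvement by a factor of more than $K$,
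whatever the other users do.
\end{abstract}}
\maketitle

\section{Introduction}
When a few providers route traffic over a shared network, the natural
non-cooperative outcome is a Nash equilibrium \cite{ORS}. It can be very costly.
With infinitesimal users and polynomial delays of degree $d$, the worst-case
ratio between its cost and the optimum is $\Theta(d/\log d)$ \cite{Rough}. With
general delays the ratio is unbounded even for two users \cite{Harks}. The users
therefore have good reason to agree on something better, and the agreement has
to survive deviations by groups of them.

Blocq and Orda \cite{BO13} studied this problem through the \emph{core} of a
worst-case coalitional game. For additive costs on parallel links, they proved
that sharing the system optimum in proportion to the demands is stable. In their
game a deviating coalition expects the remaining users to reroute so as to
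maximize its cost. The stability of the agreement thus rests on a threat. To
carry it out, the loyal users must detect the deviation, coordinate, and
disregard their own performance.

We study what remains when the loyal users simply keep their routes. The
corresponding solution concept is Aumann's \emph{strong equilibrium}
\cite{Aumann59}, which generally does not exist in this game \cite{BO16}. Strong
equilibria are known to exist in restricted classes of unsplittable congestion
games \cite{HL,RT} and under bottleneck objectives \cite{HKM}. Elsewhere one can
ask for an \emph{approximate} strong equilibrium, at which no coalition gains
more than a given factor. This has been done for network design \cite{Albers}
and job scheduling \cite{FT}, and an additive version has been studied for
general finite games \cite{LFO}. In routing, work on approximate equilibria has
dealt with single deviators \cite{CKS,CJ}, and work on collusion has dealt with
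equilibria among fixed coalitions \cite{CCS,Harks,Wan}. We know of no earlier
guarantee against all coalitions that holds for arbitrary convex delays.

Neither of the two obvious candidates gives a good guarantee. A Nash equilibrium
resists single users but not the grand coalition, and the reverse is true of the
system optimum. With two links and $N$ users, both can be beaten by a factor of
order $\sqrt N$ (Example~\ref{ex}). Coalitions of all intermediate sizes must be
resisted as well.

\subsection*{Our Contribution}
We consider additive costs with convex, nondecreasing delays. For $N$ users with
a common source and destination, in any network with link set $E$, we prove that
some flow profile allows no coalition to lower its total cost by more than the
factor
\begin{equation}\label{eq:kappa}
\kappa^*=\min\Big\{N,\ |E|,\ 1+\frac{\ln\rho}{4},\ 1+\frac{\ln(1+d)}{4}\Big\}
\end{equation}
(Theorem~\ref{thm:main}). Here $\rho$ is the total demand divided by the
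smallest demand. The last term applies when the delays have elasticity at most
$d$, as polynomials of degree $d$ with nonnegative coefficients do. For example,
$\kappa^*<2.8$ for a thousand equal users and any convex delays, and
$\kappa^*<1.41$ for such polynomials of degree four and any demands. The system
cost can be brought within $1+\epsilon$ of the optimum, with stability factor
$\kappa^*+(\kappa^*-1)/\epsilon$. The theorem also yields a logarithmic
guarantee, in expectation, for unsplittable unit demands
(Corollary~\ref{cor:unsplit}).

Next, we show that the logarithm is unavoidable, already on parallel links
(Theorem~\ref{thm:lower}). The best factor that can always be achieved is
$\Theta(\log N)$ for $N$ equal users, $\Theta(\log d)$ for degree $d$, and
exactly $m$ for $m$ links. The lower bounds cover all flow profiles, and they
hold even if every member of a coalition must gain the stated factor.

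Finally, we show that when the users have different endpoints, even threats may
fail (Theorem~\ref{thm:multi}). With six users, no finite factor can be
guaranteed for the $\alpha$-core \cite{Aumann61}. For degree $d$ the factor must
be $\Omega((d/\log d)^{1/8})$, which is exponentially larger than what common
endpoints allow without any threat.

\section{Model and Game Theoretic Formulations}
\subsection{Model}
Users $\cN=\{1,\dots,N\}$ share a directed graph with link set $E$. User $i$
splits a demand $r^i>0$ over the simple paths from its source to its
destination, which are distinct nodes. Its strategy $\bff^i$ puts flow $f^i_e$
on link $e$, and $\bff=(\bff^1,\dots,\bff^N)$ is a \emph{flow profile}. The load
of $e$ is $f_e=\sum_i f^i_e$.

Each link has a \emph{delay} $T_e:[0,\infty)\to[0,\infty]$ that is continuous,
convex and nondecreasing, with $T_e(0)<\infty$. This includes the M/M/1 delay.
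With the convention $0\cdot\infty=0$, user $i$ pays
\[
J^i(\bff)=\sum_{e\in E}f^i_e\,T_e(f_e).
\]
We assume that some profile has finite costs. A \emph{coalition} is a nonempty
set $S\subseteq\cN$, and $r^S$, $f^S_e$, $J^S$ denote sums over its members. Let
$R=r^{\cN}$ and $\rho=R/\min_i r^i$.

The delays have \emph{elasticity at most $d$} if they are finite, continuously
differentiable and satisfy $xT_e'(x)\le d\,T_e(x)$. If no such bound is assumed,
we put $d=\infty$ in \eqref{eq:kappa}.

\subsection{System optimization}
The game is \emph{single-commodity} if all users have the same source and the
same destination. In that case let $\cF$ be the polytope of feasible load
vectors $f=(f_e)_{e\in E}$. The system cost is $\Jsys(f)=\sum_e f_eT_e(f_e)$, and
$\Jsys^*$ is its minimum over $\cF$.

The \emph{proportional profile} of $f\in\cF$ has $f^i_e=(r^i/R)f_e$. The
\emph{share} of a coalition $S$ is $\alpha=r^S/R$, and $\cA\subseteq[1/\rho,1]$
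is the finite set of all shares. At the proportional profile, $S$ pays
$\alpha\Jsys(f)$. Every joint strategy of $S$ has link flows $\alpha g$ for some
$g\in\cF$. Hence, if the other users keep their routes, the least that $S$ can
pay is $\alpha\,v_\alpha(f)$, where
\begin{equation}\label{eq:v}
v_\alpha(f)=\inf_{g\in\cF}\ \sum_{e}g_e\,T_e\big((1-\alpha)f_e+\alpha g_e\big).
\end{equation}
In particular, $v_1(f)=\Jsys^*$.

\subsection{Stability without threats}
\begin{definition}
Let $\kappa>0$. A profile $\bff$ is a \emph{$\kappa$-strong equilibrium} if there
is no coalition $S$ with a joint strategy $\bfg^S$ such that
\[
\kappa\,J^i(\bfg^S,\bff^{\cN\setminus S})<J^i(\bff)\quad\text{for all }i\in S.
\]
It is a \emph{$\kappa$-sum-strong equilibrium} if
$J^S(\bff)\le\kappa\,J^S(\bfg^S,\bff^{\cN\setminus S})$ for all $S$ and $\bfg^S$.
\end{definition}
The second notion (cf.\ \cite{Hoefer}) allows side payments within a coalition,
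and it implies the first. Our existence results use the second and our lower
bounds use the first. By \eqref{eq:v}, the proportional profile of $f$ is
$\kappa$-sum-strong if and only if $\Jsys(f)\le\kappa\,v_\alpha(f)$ for all
$\alpha\in\cA$.

\begin{example}\label{ex}
Let $N\ge5$ equal users, with $R=1+1/N$, share two parallel links with
$T_1(x)=\sqrt N\max\{x-1,0\}$ and $T_2(x)=1$. The optimal loads are $(1,1/N)$. At
their proportional profile, a user that moves entirely to link 1 divides its
cost by $\sqrt N/R$. On the other hand, sending everything on link 1 is a Nash
equilibrium, since each user's marginal cost there is $(1+R)/\sqrt N<1$. By
moving from there to the optimum, all users divide their costs by $R\sqrt N$.
Theorem~\ref{thm:main} gives a $2$-sum-strong equilibrium in this game.
\end{example}

\subsection{Stability under threats}
\begin{definition}
A profile $\bff$ lies in the \emph{$\kappa$-core} if there is no coalition $S$
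with a joint strategy $\bfg^S$ such that
$\kappa\,J^i(\bfg^S,\mathbf h)<J^i(\bff)$ for all $i\in S$ and all strategies
$\mathbf h$ of $\cN\setminus S$.
\end{definition}
For $\kappa=1$ this is Aumann's $\alpha$-core \cite{Aumann61}. It contains his
$\beta$-core, in which the coalition may respond to $\mathbf h$. (The game of
\cite{BO13} has the latter order of moves, but it admits only responses that
minimize $J^S$.) Every $\kappa$-strong equilibrium lies in the $\kappa$-core.

\section{Single-Commodity Routing Games}
In Sections~\ref{sec:prices} and~\ref{sec:common} the delays are \emph{regular},
meaning finite, positive and continuously differentiable. Appendix~\ref{app:reg}
removes this assumption.

\subsection{Prices that bound a deviation}\label{sec:prices}
At the proportional profile of $f$, the marginal cost of link $e$ to a coalition
of share $\alpha$ is
\[
\mu^\alpha_e=T_e(f_e)+\alpha f_eT_e'(f_e)>0 .
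\]
For a single $\alpha$, this is the familiar link cost of symmetric atomic users
\cite{CCS} and of partially altruistic users \cite{CK}. We need one flow that
works for all $\alpha$ at once. The first lemma shows what is gained by routing
along shortest paths for \emph{any} prices below the marginal costs.

\begin{lemma}\label{lem:cert}
Let $f$ minimize $c\cdot g$ over $g\in\cF$, where $0\le c_e\le\mu^\alpha_e$ for
all $e$. Then
\[
v_\alpha(f)\ \ge\ \sum_e \frac{c_e}{\mu^\alpha_e}\,f_eT_e(f_e).
\]
\end{lemma}
\begin{proof}
The function $\varphi_e(y)=y\,T_e((1-\alpha)f_e+\alpha y)$ is nonnegative and
convex for $y\ge0$. It satisfies $\varphi_e(f_e)=f_eT_e(f_e)$ and
$\varphi_e'(f_e)=\mu^\alpha_e$. Put $\theta_e=c_e/\mu^\alpha_e\in[0,1]$. For
$g\in\cF$,
\[
\varphi_e(g_e)\ge\theta_e\varphi_e(g_e)\ge\theta_ef_eT_e(f_e)+c_e(g_e-f_e).
\]
Sum over $e$ and use $c\cdot g\ge c\cdot f$.
\end{proof}
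Thus a coalition cannot avoid its share of the cost of the links whose price is
close to its marginal cost.

\subsection{One price vector for all coalitions}\label{sec:common}
We take the price of a link to be the lower envelope of suitably scaled marginal
costs, one for each share. The scales are chosen so that Lemma~\ref{lem:cert}
gives prescribed guarantees to all shares. For $f\in\cF$, positive prices $c$
and $\alpha\in(0,1]$, define
\begin{equation}\label{eq:P}
Z_\alpha=\sum_e\frac{c_ef_eT_e(f_e)}{\mu^\alpha_e},\qquad
P_\alpha(e)=\frac{c_ef_eT_e(f_e)}{Z_\alpha\,\mu^\alpha_e}.
\end{equation}
Then $Z_\alpha>0$, and $P_\alpha$ is a probability distribution on $E$.

\begin{lemma}\label{lem:fix}
For any positive weights $(\omega_\alpha)_{\alpha\in\cA}$ there are positive
prices $c$, a minimizer $f$ of $c\cdot g$ over $\cF$, and $V>0$ such that
\begin{align}
v_\alpha(f)&\ge\omega_\alpha V\qquad\text{for all }\alpha\in\cA,\label{eq:fix1}\\
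\Jsys(f)&=V\sum_e\max_{\alpha\in\cA}\ \omega_\alpha P_\alpha(e).\label{eq:fix2}
\end{align}
\end{lemma}
\begin{proof}
For all $f\in\cF$, $\alpha$ and $e$, the number $\mu^\alpha_e$ lies between
$\mu_-=\min_eT_e(0)>0$ and $\mu_+=\max_e(T_e(R)+RT_e'(R))$. Let
\[
\Delta=\Big\{c:\ \sum_ec_e=1,\ \ c_e\ge\frac{\mu_-}{|E|\,\mu_+}\ \ \forall e\Big\}.
\]
For $(f,c)\in\cF\times\Delta$, let $\Psi(f,c)$ be the vector with coordinates
$\min_{\alpha\in\cA}Z_\alpha\mu^\alpha_e/\omega_\alpha$, rescaled to have sum 1.
The map $\Psi$ is continuous. The ratio of any two of its coordinates is at
least $\mu_-/\mu_+$, and the largest coordinate is at least $1/|E|$. So $\Psi$
takes values in $\Delta$. The correspondence
\[
(f,c)\ \mapsto\ \big(\arg\min_{g\in\cF}c\cdot g\big)\times\{\Psi(f,c)\}
\]
on the compact convex set $\cF\times\Delta$ has a closed graph and nonempty
convex values. By Kakutani's theorem it has a fixed point $(f,c)$. There $f$
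minimizes $c\cdot g$, and for some $V>0$,
\begin{equation}\label{eq:env}
Vc_e=\min_{\alpha\in\cA}\frac{Z_\alpha\mu^\alpha_e}{\omega_\alpha}
\qquad\text{for all }e.
\end{equation}

Fix $\alpha\in\cA$. By \eqref{eq:env}, the prices $(\omega_\alpha V/Z_\alpha)c$
are at most $\mu^\alpha$, and $f$ is also a minimizer for them.
Lemma~\ref{lem:cert} gives
$v_\alpha(f)\ge(\omega_\alpha V/Z_\alpha)Z_\alpha$, which is \eqref{eq:fix1}.
Again by \eqref{eq:env},
\[
V\max_{\alpha\in\cA}\omega_\alpha P_\alpha(e)
=f_eT_e(f_e)\,Vc_e\max_{\alpha\in\cA}\frac{\omega_\alpha}{Z_\alpha\mu^\alpha_e}
=f_eT_e(f_e).
\]
Summing over $e$ gives \eqref{eq:fix2}.
\end{proof}
With unit weights, the stability factor is therefore at most
$\sum_e\max_\alpha P_\alpha(e)$. This quantity is known in universal coding as
the Shtarkov sum of the family $(P_\alpha)$ \cite{Sht}. It is small here because
$P_\alpha$ changes slowly with $\ln\alpha$.

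\begin{lemma}\label{lem:sum}
For all $f\in\cF$ and positive $c$,
$\ \sum_e\max_{\alpha\in\cA}P_\alpha(e)\le\kappa^*$.
\end{lemma}
\begin{proof}
Denote the sum by $M$. Clearly $M\le|E|$. For $\alpha<\beta$ let
\[
\tau(\alpha,\beta)=\sum_e\big(P_\beta(e)-P_\alpha(e)\big)_+
\]
be the total variation distance. If $\alpha_1<\dots<\alpha_k$ are the elements of
$\cA$, then telescoping on each link gives
\begin{equation}\label{eq:tele}
M\le1+\sum_{j<k}\tau(\alpha_j,\alpha_{j+1}).
\end{equation}

Let $\sigma_e=\alpha f_eT_e'(f_e)/\mu^\alpha_e$ and
$\bar\sigma=\sum_eP_\alpha(e)\sigma_e$. Then $0\le\sigma_e\le b(\alpha)$, where
$b(\alpha)=\alpha d/(1+\alpha d)$, or $b(\alpha)=1$ if $d=\infty$.
Differentiating \eqref{eq:P} with $f$ and $c$ fixed, we get
\begin{equation}\label{eq:der}
\alpha\,\partial_\alpha P_\alpha(e)=(\bar\sigma-\sigma_e)P_\alpha(e).
\end{equation}
A random variable with values in $[0,b]$ has standard deviation at most $b/2$.
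Hence
\[
\sum_e\big(\partial_\alpha P_\alpha(e)\big)_+
=\frac1{2\alpha}\sum_eP_\alpha(e)|\sigma_e-\bar\sigma|\le\frac{b(\alpha)}{4\alpha},
\]
and so
\begin{equation}\label{eq:tv}
\tau(\alpha,\beta)\le\int_\alpha^\beta\frac{b(x)}{4x}\,dx\le\frac14\ln\frac\beta\alpha .
\end{equation}
Since $\cA\subseteq[1/\rho,1]$, \eqref{eq:tele} and \eqref{eq:tv} give
$M\le1+\frac14\ln\rho$. They also give
$M\le1+\int_0^1\frac{b(x)}{4x}dx=1+\frac14\ln(1+d)$.

It remains to show that $M\le N$. By \eqref{eq:der},
$P_\beta\ge(\alpha/\beta)P_\alpha$ for $\alpha<\beta$, so
$\tau(\alpha,\beta)\le1-\alpha/\beta$. Order the users so that
$r^1\ge\dots\ge r^N$, and let $R_j=\sum_{i\ge j}r^i$. The shares
$R_N/R<\dots<R_1/R$ divide the sum in \eqref{eq:tele} into $N-1$ parts. Consider
the part between $R_{j+1}/R$ and $R_j/R$.

If $r^j\le R_{j+1}$, this part is at most $\frac14\ln2$ by \eqref{eq:tv}.
Otherwise let $y=R_{j+1}/r^j<1$. A coalition has demand at least $r^j$ if it
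contains a user $i\le j$, and at most $R_{j+1}$ if it does not. So $R_{j+1}/R$
and $r^j/R$ are consecutive in $\cA$, and the part is at most
$(1-y)+\frac14\ln(1+y)\le1$.
\end{proof}

\subsection{Existence of stable agreements}
We can now prove the main result.
\begin{theorem}\label{thm:main}
Consider a single-commodity routing game, and let $\kappa^*$ be as in
\eqref{eq:kappa}.

\textbf{(1)} Some proportional profile is a $\kappa^*$-sum-strong equilibrium.

\textbf{(2)} For every $\epsilon>0$, some proportional profile has system cost at
most $(1+\epsilon)\Jsys^*$ and is a
$\big(\kappa^*+\frac{\kappa^*-1}{\epsilon}\big)$-sum-strong equilibrium.

In both cases the links that carry flow can be taken to form an acyclic graph.
\end{theorem}
\begin{proof}
We show that for each $\lambda\ge1$ there is an acyclic $f\in\cF$ with
\begin{equation}\label{eq:goal}
\begin{aligned}
\Jsys(f)&\le(\kappa^*+\lambda-1)\,v_\alpha(f)\quad\text{for all }\alpha\in\cA,\\
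\Jsys(f)&\le\Big(1+\frac{\kappa^*-1}{\lambda}\Big)\,v_1(f).
\end{aligned}
\end{equation}
Part (1) is the case $\lambda=1$, and part (2) follows from
$\lambda=1+(\kappa^*-1)/\epsilon$.

Suppose that the delays are regular. Apply Lemma~\ref{lem:fix} with
$\omega_1=\lambda$ and all other weights equal to 1. Since
\[
\max_\alpha\omega_\alpha P_\alpha(e)\le(\lambda-1)P_1(e)+\max_\alpha P_\alpha(e),
\]
\eqref{eq:fix2} and Lemma~\ref{lem:sum} give $\Jsys(f)\le(\kappa^*+\lambda-1)V$.
By \eqref{eq:fix1}, $v_\alpha(f)\ge V$ for all $\alpha\in\cA$ and
$v_1(f)\ge\lambda V$. This proves \eqref{eq:goal}. The flow $f$ uses only
shortest paths for positive prices, so it is acyclic. General delays follow by
the limit argument in Appendix~\ref{app:reg}.
\end{proof}
The agreement in Theorem~\ref{thm:main} is one fixed flow, and all users have the
same cost per unit of demand. It involves no tolls, payments or monitoring.
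Apart from acyclicity, the proof uses nothing about the graph. It applies to any
splittable congestion game in which the users choose from the same family of
nonempty resource sets.

\subsection{Randomized agreements}
Lemma~\ref{lem:fix} does not give an efficient algorithm. If the mediator may
randomize, convex programming achieves the same order in $\rho$ with a larger
constant.

\begin{proposition}\label{prop:lottery}
Consider a single-commodity game with regular delays, and let
$L=\lfloor\log_2\rho\rfloor+1$. The solutions of $L$ convex programs give a
lottery over proportional profiles at which no coalition can lower its expected
cost by more than a factor $2L$, even if it sees the outcome of the lottery.
\end{proposition}
\begin{proof}
For $k=0,\dots,L-1$ and $\alpha=2^{-k}$, let $f^{(k)}$ minimize over $\cF$ the
convex potential (cf.\ \cite{CCS})
\[
\sum_e\Big[\alpha f_eT_e(f_e)+(1-\alpha)\int_0^{f_e}T_e(x)\,dx\Big],
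\]
whose gradient is $\mu^\alpha$. Choose $f^{(k)}$ with probability
$U/\Jsys(f^{(k)})$, where $U$ is the normalizing constant. A coalition of share
$\beta$ has expected cost $\beta LU$. For some $k$ we have
$\alpha/2<\beta\le\alpha=2^{-k}$. Lemma~\ref{lem:cert}, applied to the share
$\beta$ with $c=\mu^\alpha/2$, gives
$v_\beta(f^{(k)})\ge\Jsys(f^{(k)})/2$. So outcome $k$ alone contributes at least
$\beta U/2$ to the expected cost of any deviation.
\end{proof}

Randomization also carries Theorem~\ref{thm:main} over to Rosenthal's model
\cite{Ros}, where it gives an approximate \emph{strong coarse correlated
equilibrium} \cite{BSTV}. The proof is in Appendix~\ref{app:unsplit}.

\begin{corollary}\label{cor:unsplit}
Let each of $N$ users route one unsplittable unit between a common source and
destination. Let the delays be finite, nonnegative, nondecreasing and convex on
$\{1,\dots,N\}$. Then there is a lottery over path assignments such that no
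coalition, choosing its paths independently of the lottery, can lower its
expected total cost by more than a factor $2+\frac12\ln N$.
\end{corollary}

\section{Routing over Parallel Links}
\subsection{A lower bound}
We now show that Theorem~\ref{thm:main} is tight in $\rho$ and $d$ up to constant
factors, and exactly tight in $|E|$.

\begin{theorem}\label{thm:lower}
Let $m\ge2$, $q\ge7$ and $N\ge q^{10m}$ be integers. There is a game of $N$ equal
users on $m$ parallel links, with monomial delays of degree at most $q^{8m}$,
that has no $\kappa$-strong equilibrium for $\kappa=(1-1/q)^{10}m$.
\end{theorem}

For $l=1,\dots,m$ put
\[
u_l=q^l,\qquad d_l=q^{4(m+l)},\qquad T_l(x)=(x/u_l)^{d_l}.
\]
The total demand is $R=\sum_lu_l\le q^{m+1}$. Let $s_l=u_l/d_l=q^{-4m-3l}$. Each
user has demand $r=R/N\le s_m/q^2$. Changing a load $f_l>0$ by $x$, of either
sign, multiplies the delay by at most
\begin{equation}\label{eq:shift}
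\exp\Big(\frac{u_l}{f_l}\cdot\frac{x}{s_l}\Big).
\end{equation}

The idea is that a coalition that moves somewhat less than $s_l$ units hardly
changes the delay of link $l$, but can almost eliminate the delays of the links
$j>l$. It can also leave the links $j<l$, which carry little flow. It then pays
essentially for link $l$ alone. So every link must account for a $1/\kappa$
fraction of the system cost, which is impossible when $\kappa$ is noticeably
below $m$. The proof must also handle profiles that treat the users unequally.

Let $\gamma=q/(q-1)$. Then $\kappa=m/\gamma^{10}$, $\gamma^4\le2$, and
$1+1/q\le\exp(1/q)\le\gamma$. Suppose that $\bff$ is a $\kappa$-strong
equilibrium. Write
\[
t_l=T_l(f_l),\quad t_{\min}=\min_lt_l,\quad z_i=J^i(\bff)/r,\quad C=\sum_lf_lt_l .
\]

\begin{lemma}\label{lem:loads}
For all $l$ and $i$, we have $u_l/\gamma\le f_l\le\gamma u_l$ and
$t_{\min}\le z_i\le m\,t_{\min}$.
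\end{lemma}
\begin{proof}
Some link has $f_l\ge u_l$, so $C\ge q$, and some user has
$z_i\ge C/R\ge q^{-m}$. Suppose that $f_l<u_l/\gamma$ for some $l$. If this user
moves entirely to $l$, the load of $l$ is at most $(1-\frac1{2q})u_l$. Its delay
is then at most $\exp(-d_l/2q)\le2q/d_l<q^{-m}/m$. Since $\kappa\le m$, this is a
contradiction. Hence $f_l\ge u_l/\gamma$ for all $l$.

By \eqref{eq:shift}, a user that moves entirely to a link of least delay pays at
most $\exp(\gamma/q^2)t_{\min}\le\gamma t_{\min}$ per unit. So
$z_i\le\kappa\gamma t_{\min}\le m\,t_{\min}$. The bound $z_i\ge t_{\min}$ is
clear.

Some link has $f_l\le u_l$, so $t_{\min}\le1$ and $C\le mR\le q^{2m+1}$. If
$f_l>\gamma u_l$, then $C\ge t_l\ge(1+1/q)^{d_l}\ge d_l/q>q^{2m+1}$, which is a
contradiction.
\end{proof}

\subsection{The deviating coalition}
For a user $i$ and a link $l$, define
\[
w_{il}=\frac{u_l}{qR}+\sum_{j\le l}\frac{f^i_j}{r},\qquad
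\beta_{il}=\gamma^3w_{il}t_l+\sum_{j>l}q^{l-j}\frac{f^i_j}{r}\,t_j .
\]
Note that $0<w_{il}\le2$.

\begin{lemma}\label{lem:dev}
Let $H\subseteq\cN$ satisfy $r\sum_{i\in H}w_{il}\ge s_l/q$. Then some coalition
$S\subseteq H$ has a deviation of total cost at most $r\sum_{i\in S}\beta_{il}$.
\end{lemma}
\begin{proof}
Take a minimal $S\subseteq H$ with $W:=r\sum_{i\in S}w_{il}\ge s_l/q$. Then
$W\le s_l/q+2r\le\gamma^2s_l/q$. The coalition moves to link $l$ all of its flow
on the links $j<l$. From each link $j>l$ it moves $\min\{f^S_j,\delta_j\}$ to
link $l$, where $\delta_j=s_lq^{l-j-1}$.

Since $\sum_{j>l}\delta_j\le W/(q-1)$, the coalition now has at most
$\gamma W\le\gamma^3s_l/q$ on link $l$. By \eqref{eq:shift} and
Lemma~\ref{lem:loads}, the delay of $l$ grows by a factor of at most
$\exp(\gamma^4/q)\le\gamma^2$. So the coalition pays at most $\gamma^3Wt_l$ there.

On a link $j=l+k$ with $k\ge1$, either the coalition has no flow left, or the
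load has dropped by $\delta_j=q^{2k-1}s_j$. In the second case the delay is
multiplied by at most
\[
\exp(-q^{2k-1}/\gamma)\le\exp(-q^k/2)\le q^{-k}.
\]
In both cases the coalition pays at most $q^{l-j}f^S_jt_j$ there. Adding these
costs gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:loads},
\[
r\sum_iw_{il}=\frac{u_l}{q}+\sum_{j\le l}f_j\le\frac{u_l}{q}+\gamma^2u_l
\le\gamma^3u_l\le\gamma^4f_l .
\]
Therefore $r\sum_l\sum_i\beta_{il}\le\gamma^7C+C/(q-1)\le\gamma^8C$. Fix a link
$l$ with $r\sum_i\beta_{il}\le\gamma^8C/m$, and let
\[
G=\{i\in\cN:\ z_i>\gamma\kappa\beta_{il}\}.
\]
The users outside $G$ pay at most $\gamma^9\kappa C/m=C/\gamma$ in total. So the
users in $G$ pay at least $C/q\ge Rt_{\min}/q$. Since $z_i\le m\,t_{\min}$, we get
$r|G|\ge R/(qm)$.

The values $z_i$ lie in at most $1+q\ln m\le qm$ of the intervals
$[\gamma^kt_{\min},\gamma^{k+1}t_{\min})$, $k\ge0$. So there is $H\subseteq G$
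with $r|H|\ge R/(qm)^2$ and $\max_Hz_i\le\gamma\min_Hz_i$. As $d_l\ge(qm)^2$,
\[
r\sum_{i\in H}w_{il}\ge\frac{u_l}{q\,(qm)^2}\ge\frac{s_l}{q}.
\]
Take the coalition $S$ and the deviation of Lemma~\ref{lem:dev}, and divide the
new flow on each link equally among the members. Each member then pays, per unit,
at most
\[
\frac1{|S|}\sum_{i\in S}\beta_{il}<\frac{\max_Hz_i}{\gamma\kappa}
\le\frac{\min_Hz_i}{\kappa}.
\]
Thus $\bff$ is not a $\kappa$-strong equilibrium.
\end{proof}

\begin{corollary}\label{cor:tight}
In single-commodity games, the infimum of the factors $\kappa$ for which a
$\kappa$-strong equilibrium always exists is $\Theta(\log N)$ for $N$ equal users,
$\Theta(\log d)$ for polynomials of degree at most $d$ with nonnegative
coefficients, and exactly $m$ for networks with $m$ links. The same holds for
$\kappa$-sum-strong equilibria.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives the upper bounds. In Theorem~\ref{thm:lower}, $q=20$
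gives $\kappa\ge m/2$. For large $N$ or $d$ we may then take
$m=\lfloor(\ln N)/30\rfloor$ or $m=\lfloor(\ln d)/24\rfloor$, respectively. For
fixed $m\ge2$, let $q\to\infty$. The case $m=1$ is trivial.
\end{proof}

\section{Multi-Commodity Routing Games}
We now allow different sources and destinations. Scarf's existence theorem for
the $\alpha$-core \cite{Scarf} requires quasi-convex costs, and routing costs need
not be quasi-convex in the whole profile. We show that its conclusion fails as
well, by an arbitrarily large factor. The construction embeds the cyclic
preferences of the roommates problem \cite{GS} in a network.

\begin{theorem}\label{thm:multi}
For every integer $K\ge1$ there is a routing game with six users and two
destinations whose $K$-core is empty. Its delays are monomials with nonnegative
coefficients and degree $O(K^8\log 2K)$.
\end{theorem}
\begin{proof}
Let $Q=9K$, $L=2Q^3$, $\epsilon=1/L$ and $n=2LQ^2$. Let $d$ be the least integer
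with $(1+\epsilon/2n)^d\ge Q^2$. As $\epsilon/2n=1/(16Q^8)$, we have
$d=O(Q^8\log Q)$. Moreover,
\begin{equation}\label{eq:d}
(1+\epsilon/n)^d\le(1+\epsilon/2n)^{2d}\le2Q^4 .
\end{equation}

\emph{The network.} Indices are taken modulo 3. For each $i$ there are a user
$A_i$ with demand 1 and destination $D_A$, and a user $B_i$ with demand
$\epsilon$ and destination $D_B$. A link is \emph{free} if its delay is zero.
\begin{itemize}
\item There are three disjoint \emph{shared} links $\ell_i$ with delay $Lx$. The
head of each has free links to $D_A$ and $D_B$.
\item From the source of $A_i$ starts a chain of $n$ \emph{steep} links with
delay $(L/n)x^d$. Consecutive steep links are joined by free links. The end of
the chain has a free link to the tail of $\ell_{i-1}$, and a link of constant
delay $QL$ to the tail of $\ell_i$.
\item The source of $B_i$ has a free link to the tail of $\ell_i$, and a link of
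constant delay $Q$ to the tail of $\ell_{i-1}$. These give its two \emph{direct}
paths.
\item The source of $B_i$ also has a link of constant delay $Q^2$ to the tail of
each steep link of chain $i$. The head of each steep link has a free link to
$D_B$.
\end{itemize}
User $A_i$ has two paths, and both cross all of chain $i$. Every non-direct path
of $B_i$ has delay at least $Q^2$ and uses a steep link of chain $i$. Only $A_i$
and $B_i$ can reach chain $i$, and only the users with indices $i$ and $i+1$ can
reach $\ell_i$. Write $a_i=J^{A_i}/L$ and $b_i=J^{B_i}/\epsilon$.

\emph{What coalitions can guarantee.} Let $B_i$ split its demand evenly over the
$n$ paths that use one steep link and then exit to $D_B$. By \eqref{eq:d}, this
guarantees
\begin{equation}\label{eq:single}
b_i\le Q^2+(L/n)\,2Q^4=2Q^2 .
\end{equation}
Now consider $S=\{A_1,B_1,A_2,B_2\}$. Let $A_1$ use $\ell_0$, let $A_2$ use
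$\ell_2$, and let $B_1$ and $B_2$ use their direct paths through $\ell_1$.
Whatever $A_0$ and $B_0$ do, $\ell_1$ has delay 2, and $\ell_0$ and $\ell_2$ have
loads at most 3. So $S$ guarantees
\begin{equation}\label{eq:four}
a_1\le4,\quad b_1\le2,\quad a_2\le Q+4,\quad b_2\le Q+2 .
\end{equation}

\emph{Every profile is blocked.} Suppose that $\bff$ lies in the $K$-core. By
\eqref{eq:single}, $b_i\le2KQ^2$ for all $i$. Call a shared link \emph{jammed} if
its load is at least $1/2$. Its delay is then at least $Q^3$. Because of $A_i$,
one of $\ell_{i-1}$ and $\ell_i$ is jammed for each $i$. So at least two shared
links are jammed. By cyclic symmetry we may assume that $\ell_1$ and $\ell_2$ are.

We claim that if $\ell_{i-1}$ and $\ell_i$ are both jammed, then $a_i,b_i\ge Q^2$.
Indeed, every path of $B_i$ then has delay at least $Q^2$. The fraction of its
demand on direct paths is at most $2KQ^2/Q^3<1/2$. Hence the average load of the
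steep links of chain $i$ is at least $1+\epsilon/2n$. By convexity,
$a_i\ge(1+\epsilon/2n)^d\ge Q^2$.

The claim gives $a_2,b_2\ge Q^2$. Since $\ell_1$ is jammed, every path of $B_1$
has delay at least $Q$, so $b_1\ge Q$. If $\ell_0$ is jammed, the claim gives
$a_1\ge Q^2$. Otherwise $A_1$ sends more than half of its demand over its link of
delay $QL$. In both cases $a_1\ge Q/2$. As $Q=9K$, each of the four costs exceeds
$K$ times its bound in \eqref{eq:four}. This is a contradiction.
\end{proof}
For degree $d$, the factor in multi-commodity games must therefore be
$\Omega((d/\log d)^{1/8})$, with or without threats. It never needs to exceed
$d+1$. To see this, take a Wardrop equilibrium, at which all users route on paths
of least delay. Then repeat the proof of Lemma~\ref{lem:cert} with
$c_e=T_e(f_e)$ and $\varphi_e(y)=yT_e(f_e-f^S_e+y)$, using the tangent at
$y=f^S_e$. Its slope is at most $(d+1)c_e$.

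\section{Conclusions}
For users with common endpoints and convex delays, an agreement that nobody
enforces can be stable against all coalitions up to a factor logarithmic in
$\rho$, or in the degree of polynomial delays. It can be near-optimal at the same
time, and the logarithm cannot be removed. A mediator that cannot rely on
retaliation should thus propose neither the system optimum nor the Nash
equilibrium, but shortest-path routing for the prices \eqref{eq:env}. For users
with different endpoints, no factor independent of the delays is possible, even
with worst-case threats.

Three questions remain open. For $N$ users with arbitrary demands, we know only
that the best factor lies between $\Omega(\log N)$ and $N$. We do not know whether
the deterministic agreement of Theorem~\ref{thm:main} can be computed in
polynomial time. Finally, in multi-commodity games the exponent of $d$ lies
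between $1/8$ and $1$.

\appendices
\section{Theorem~\ref{thm:main} for General Delays}\label{app:reg}
We approximate each $T_e$ by regular delays $T^n_e$. If the elasticity is at most
$d<\infty$, let $T^n_e=T_e+1/n$, which again has elasticity at most $d$.
Otherwise, extend $T_e$ to negative arguments by the value $T_e(0)$, and let
\[
T^n_e(x)=\frac1n+\min_{y\in\mathbb R}\big\{T_e(y)+n(x-y)^2\big\}.
\]
The minimum is a Moreau envelope of a proper, lower semicontinuous, convex
function. It is therefore finite, convex and continuously differentiable, and it
increases pointwise to $T_e$ as $n\to\infty$ \cite{RW}. It is nonnegative and
nondecreasing because $T_e$ is. By Dini's theorem, with $[0,\infty]$ viewed as a
compact interval, the convergence is uniform on $[0,R]$. So in both cases
$x_n\to x$ in $[0,R]$ implies $T^n_e(x_n)\to T_e(x)$ in $[0,\infty]$.

Let $f^n$ be an acyclic flow that satisfies \eqref{eq:goal} for the delays
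$T^n_e$. Pass to a subsequence with $f^n\to f\in\cF$. The support of $f$ is
contained in that of $f^n$ for large $n$, so $f$ is acyclic. Moreover,
\[
\Jsys(f)\le\liminf_n\sum_ef^n_eT^n_e(f^n_e).
\]
For fixed $g\in\cF$ and $\alpha\in\cA$, the sum
$\sum_eg_eT^n_e((1-\alpha)f^n_e+\alpha g_e)$ converges to the sum in
\eqref{eq:v}. Taking the limit and then the infimum over $g$ gives
\eqref{eq:goal} for $f$. \qed

\section{Proof of Corollary~\ref{cor:unsplit}}\label{app:unsplit}
Put $T_e(x)=T_e(1)$ on $[0,1]$, interpolate linearly between integers, and
continue beyond $N$ with the last slope. The resulting delay is convex and
nondecreasing. Let $f$ be the acyclic flow of Theorem~\ref{thm:main}(1) for $N$
unit demands, so that $\kappa^*\le1+\frac14\ln N$.

The flows $F$ of value $N$ with $\lfloor f_e\rfloor\le F_e\le\lceil f_e\rceil$
form a polytope with integral vertices. Hence $f$ is the mean of a random
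integral flow $F$ within these bounds. Each such $F$ is acyclic and decomposes
into $N$ paths. Assign these paths to the users in uniformly random order.

If $f_e\le1$, then $\mathbb E[F_eT_e(F_e)]=f_eT_e(f_e)$. If $f_e>1$, then
\[
\mathbb E[F_eT_e(F_e)]\le\lceil f_e\rceil\,\mathbb E[T_e(F_e)]
=\lceil f_e\rceil T_e(f_e)\le2f_eT_e(f_e).
\]
So a coalition of share $\alpha$ has expected cost at most $2\alpha\Jsys(f)$.

Now let the coalition deviate to fixed paths, with link flows $\alpha g$ for some
$g\in\cF$. The load $Y_e$ of the other users has mean $(1-\alpha)f_e$. By
Jensen's inequality, the expected cost of the coalition is
\[
\sum_e\alpha g_e\,\mathbb E[T_e(\alpha g_e+Y_e)]\ge\alpha\,v_\alpha(f)
\ge\frac{\alpha\Jsys(f)}{\kappa^*}.
\]
By averaging, the same bound holds for random deviations that are independent of
the lottery. The coalition thus gains a factor of at most
$2\kappa^*\le2+\frac12\ln N$. \qed

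\end{document}
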